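# A dimension threshold for root-n estimation of the response density in nonparametric interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density of a regression response can often be estimated at the rate $n^{1/2}$ when errors and covariates are independent. We replace independence by a nonparametric restriction that lets the error distribution depend on all $d$ covariates: the conditional error quantiles, at levels in a compact interval, are sums of functions of at most $m$ covariates. The regression function is unknown, and responses may be missing at random. We assume a quasi-uniform design on a cube, response probabilities bounded away from zero, and a finite amount of smoothness. We consider points $y$ that lie in the modelled range for all covariate values. Our estimator of the $j$-th derivative of the response density is efficient whenever locally uniform $n^{1/2}$-consistency is possible. If $d-m\ge 2j+2$, this is the case for almost every linear trend in the regression function and almost every $y$, without monotonicity or curvature conditions. If $d-m\le 2j+1$, it fails whenever the quantile surfaces have an interior peak. In additive quantile regression, three covariates therefore suffice generically for the density, and two do not.

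*Keywords:* additive quantile regression, canonical gradient, missing at random, sieve estimator, prevalence.

*MSC:* 62G07, 62G08, 62G20

## 1. Introduction

We study a real response $Y$ and a covariate vector $X$ in $\mathcal X=[0,1]^d$ through the conditional quantile function $Q(s,x)$ of $Y$ given $X=x$. Let $V_k$ be the space of sums of square-integrable functions that each depend on at most $k$ coordinates. Thus $V_0$ consists of the constants, $V_1$ of the additive functions, and $V_d=L_2(\mathcal X)$. Fix $0<a<b<1$ and integers $0\le m\le p\le d$ with $p\ge1$. The model is
$$
Q(s,x)=r(x)+e(s,x),\qquad r\in V_p,\quad e(s,\cdot)\in V_m,\quad a\le s\le b, \tag{1.1}
$$
with $r$ and $e$ unknown. No structure is imposed at other levels $s$.

One may think of $Y=r(X)+\varepsilon$, with $e$ the conditional quantile function of the error. For $p=d$ and $m=0$ the model contains nonlinear and nonparametric regression with independent errors. For $m\ge1$ the spread and shape of the error distribution may change with every covariate. The case $p=m=1$ is additive quantile regression (Horowitz and Lee, 2005), and $m=d$ imposes no structure at all.

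We observe $n$ independent copies of $(X,\delta Y,\delta)$, where the indicator $\delta$ satisfies $P(\delta=1|X,Y)=\pi(X)$. Complete data correspond to $\pi=1$. Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density. We want to estimate the response density $q(y)=Ef(y|X)$, or a derivative $q^{(j)}(y)$, on the interval
$$
\mathcal Y=\{y:\ a<F(y|x)<b\ \text{ for all }x\in\mathcal X\}.
$$

Frees (1994) discovered that densities of functions of independent variables can be estimated at the rate $n^{1/2}$; see also Giné and Mason (2007). Müller (2012) used the convolution structure of $q$ to obtain an efficient estimator in nonlinear regression with independent errors and missing responses. Escanciano and Jacho-Chávez (2012) and Schick and Wefelmeyer (2013) treat nonparametric regression functions, again with independent errors. Without independence, the estimators of Wang (2008) have slower rates.

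The convolution approach has a second limitation. Critical points of the regression function can destroy the rate; see Schick and Wefelmeyer (2009, 2013). For several covariates, Müller (2012, Section 5) recommends examining the curvature at each such point.

We show that in model (1.1) both questions come down to the number $d-m$. Add a linear trend $c^\top x$ to the regression function. Under the conditions of Section 2, the following holds.

* If $d-m\ge 2j+2$, then for almost every $c$ the derivative $q^{(j)}(y)$ can be estimated efficiently, at the rate $n^{1/2}$, at almost every $y\in\mathcal Y$. With one more covariate this holds at every such $y$, together with a functional central limit theorem.
* If $d-m\le 2j+1$ and the quantile surfaces have an interior peak, then no estimator is locally uniformly $n^{1/2}$-consistent. This persists for all small $c$.

For the density itself it is thus generically enough to exclude the two highest orders of interaction from the error quantiles.

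The threshold has a simple heuristic explanation. The density $q(y)$ averages $1/\partial_sQ$ over the random level $F(y|X)$. This averaging must remain effective when any $m$ covariates are held fixed. Near a peak, the remaining covariates give that level a density of order $t^{(d-m)/2-1}$ at distance $t$ from the edge of its support. Such a function has $j$ square-integrable derivatives exactly when $d-m>2j+1$. We prove that for almost every trend nothing worse happens, even if the design density is discontinuous.

The closest work without independence is Kato and Sasaki (2026). They obtain the rate $n^{1/2}$ for unconditional quantile partial effects in *linear* quantile regression, and show that it is unattainable in distribution regression. They also point out that a quantile model lets observations far from $y$ carry information about the density at $y$. Their model is finite-dimensional at each level and has no peaks. In (1.1) the quantile surfaces are themselves nonparametric. To our knowledge, efficient estimation of $q$ in additive and interaction quantile models, and the threshold above, are new.

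Several of our tools are borrowed. Plugging an estimated quantile process into the response distribution is due to Machado and Mata (2005); see also Chernozhukov, Fernández-Val and Melly (2013). Chen, Lin, Wang and Ying (2017) derive the score and a one-step estimator that pools quantile levels in the linear model. Our treatment of sieve functionals follows the ideas of Shen (1997) and Chen and Liao (2014), with sample splitting as in Schick (1986). Averaging a Fourier transform over linear perturbations is the method of the projection theorems of Kaufman (1968) and Peres and Schlag (2000). The resulting notion of genericity is the prevalence of Hunt, Sauer and Yorke (1992).

Section 2 constructs an estimator of $Q$, and Section 3 expands the resulting density estimator. Section 4 treats efficiency and ends with the main result, Theorem 4. Section 5 discusses special cases and limitations. The lemmas are proved in Section 6.

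## 2. The estimator of the quantile function

Fix an integer $j\ge0$ and put $\alpha=2(p+j+2)$. For functions of $(s,x)$, primes and superscripts $(i)$ denote derivatives in $s$. We write
$$
|h|_i=\max_{0\le k\le i}\ \sup_{[a,b]\times\mathcal X}|h^{(k)}| .
$$
Norms $\|\cdot\|_2$ refer to Lebesgue measure. Constants $C$ may depend on the underlying distribution, but not on $n$. The following conditions are assumed throughout.

**Condition G.** The covariate vector has a bounded density $g$ on $\mathcal X$. Both $g$ and $\pi$ are bounded away from zero.

**Condition Q.** Model (1.1) holds. For $x\in\mathcal X$ and $s$ in a neighborhood of $[a,b]$, the function $Q$ is $\alpha$ times continuously differentiable in $(s,x)$, and $Q'>0$.

**Condition K.** The integer $K=K_n$ satisfies $K\sim n^\gamma$ with $1/(4p+2j+6)<\gamma<1/(4p+2j+5)$.

Condition K gives
$$
K^{2p+j+5/2}\log n=o(n^{1/2}),\qquad K^{j+1-\alpha}=o(n^{-1/2}). \tag{2.1}
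$$
By Condition Q we have $f\{Q(s,x)|x\}=1/Q'(s,x)$. For $y$ within a fixed distance of $[Q(a,x),Q(b,x)]$, the density $f(y|x)$ is bounded, bounded away from zero, and has $\alpha-1$ bounded derivatives in $y$.

Recall the Hoeffding decomposition with respect to Lebesgue measure. Each $z\in L_2(\mathcal X)$ is an orthogonal sum of functions $z_A(x_A)$, $A\subset\{1,\dots,d\}$, obtained by integrating out coordinates and taking differences. We have $z\in V_k$ if and only if $z_A=0$ for $|A|>k$. In particular, $V_k$ is closed.

Let $H$ be the Hilbert space of functions $h(s,x)=h(a,x)+\int_a^sh'(t,x)\,dt$ with $h(a,\cdot)\in V_p$, $h'(t,\cdot)\in V_m$ and finite norm, where
$$
\|h\|^2=\int\|h\|_x^2\,dx,\qquad \|h\|_x^2=h(a,x)^2+\int_a^bh'(s,x)^2\,ds .
$$
Then $Q\in H$.

Let $V_{k,n}$ be spanned by the products $\prod_{i\in A}z_i(x_i)$ with $|A|\le k$, where each $z_i$ is a piecewise polynomial of degree less than $\alpha$ on $K$ equal subintervals of $[0,1]$. Let $\mathcal S_n$ be the space of splines of degree $\alpha-1$ and class $C^{\alpha-2}$ on $K$ equal subintervals of $[a,b]$. Our sieve is
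$$
H_n=V_{p,n}+\mathcal S_n\otimes V_{m,n}\subset H .
$$
We write $\|\cdot\|_*$ for the norm of a linear or bilinear form on $(H_n,\|\cdot\|)$.

**Lemma 1.** *For $z\in V_{p,n}$, $h\in H_n$ and $1\le i\le j+2$,*
$$
\|z\|_\infty\le CK^{p/2}\|z\|_2,\qquad |h|_0+\sup_x\|h\|_x\le CK^{p/2}\|h\|,
$$
$$
|h|_i\le CK^{p/2+i-1/2}\|h\|,\qquad |h|_i\le CK^i|h|_0 .
$$
*If $h\in H$ is $\alpha$ times continuously differentiable, there are $h_n\in H_n$ with $|h_n-h|_i=O(K^{i-\alpha})$ for $0\le i\le j+2$.*

Let $Q_n$ denote this approximation of $Q$.

Split the sample into two halves, discarding one observation if $n$ is odd. From one half we compute a preliminary estimator by series quantile regression (cf. Belloni et al., 2019). Let $\rho_s(t)=t\{s-1(t<0)\}$ and $s_k=a+k(b-a)/(\alpha K)$ for $k=0,\dots,\alpha K$. Let $\hat z_k$ minimize $\sum_i\delta_i\rho_{s_k}\{Y_i-z(X_i)\}$ over $z\in V_{p,n}$. Then let $\tilde Q$ minimize $\max_k\|h(s_k,\cdot)-\hat z_k\|_\infty$ over $h\in H_n$.

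**Lemma 2.** *Put $\epsilon_n=K^p(\log n/n)^{1/2}$. With probability tending to one, $|\tilde Q-Q|_i\le CK^i\epsilon_n$ for $i=0,1,2$.*

We improve $\tilde Q$ by a scoring step. For a function $w$ on $[a,b]$ define
$$
\Lambda w(u)=\begin{cases}w(a)/a,&0\le u\le a,\\ w'(u),&a<u\le b,\\ -w(b)/(1-b),&b<u\le1,\end{cases}
\qquad \langle w,\tilde w\rangle=\int_0^1\Lambda w\,\Lambda\tilde w\,du .
$$
For functions of $(s,x)$ these operations are performed at fixed $x$.

For a candidate quantile function $\theta$ with $\theta'>0$, let $S_\theta(y,x)$ be the solution $s$ of $\theta(s,x)=y$. Set $S_\theta=0$ if $y\le\theta(a,x)$ and $S_\theta=1$ if $y>\theta(b,x)$. The score in direction $h$ and the conditional information are
$$
\ell_\theta h(x,y)=-\Lambda(h/\theta')\{S_\theta(y,x)\},\qquad \mathcal I_{\theta,x}(h,v)=\langle h/\theta',v/\theta'\rangle .
$$
We drop the subscript $\theta$ when $\theta=Q$. Thus $S(y,x)=F(y|x)$ for $y\in\mathcal Y$. We have $E(\ell h|X)=0$, and we put
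$$
\mathcal I(h,v)=E\{\delta\,\mathcal I_X(h,v)\}=E(\delta\,\ell h\,\ell v).
$$
Multiplication by $Q'$ and by $1/Q'$ is bounded for $\|\cdot\|_x$, uniformly in $x$. Together with Condition G this gives
$$
C^{-1}\|h\|_x^2\le\mathcal I_x(h,h)\le C\|h\|_x^2,\qquad C^{-1}\|h\|^2\le\mathcal I(h,h)\le C\|h\|^2. \tag{2.2}
$$

Let $\mathbb P$ denote the average over the half of the sample not used for $\tilde Q$. Put $\hat{\mathcal I}=\mathbb P\,\delta\,\mathcal I_{\tilde Q,X}$, and let $\hat h\in H_n$ solve the linear system
$$
\hat{\mathcal I}(\hat h,v)=\mathbb P\,\delta\,\ell_{\tilde Q}v,\qquad v\in H_n .
$$
Exchange the roles of the halves, and let $\hat Q$ be the average of the two versions of $\tilde Q+\hat h$. The proofs show that all our estimators are well defined with probability tending to one. Otherwise they are set to zero.

Let $\mathbb P_n$ denote the average over the full sample. Define $Z_n\in H_n$ by $\mathcal I(Z_n,v)=\mathbb P_n\delta\,\ell v$ for all $v\in H_n$.

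**Theorem 1.** *Under Conditions G, Q and K,*
$$
\|\hat Q-Q_n-Z_n\|=o_p(n^{-1/2}),\qquad \|Z_n\|=O_p(K^{(p+1)/2}n^{-1/2}).
$$

*Proof.* Lemma 1 gives
$$
|\ell v|\le C|v|_1\le CK^{(p+1)/2}\|v\|,\qquad v\in H_n. \tag{2.3}
$$
Hence $E\|\mathbb P_n\delta\ell\|_*^2\le CK^{p+1}/n$, and the second statement follows from (2.2).

It suffices to prove the first statement for one half, with $\mathbb P$ in place of $\mathbb P_n$ in the definition of $Z_n$. Condition on $\theta=\tilde Q$, and assume the bounds of Lemma 2 for $\Delta=\theta-Q$. Note that $K^2\epsilon_n\to0$.

Put $G(s,x)=F\{\theta(s,x)|x\}-s$. Given $X=x$, the variable $S_\theta(Y,x)$ has distribution function $s+G(s,x)$ on $[a,b]$. Integrating the three pieces of $\Lambda$ gives
$$
\bar\ell_\theta v:=E(\ell_\theta v|X)=-\langle G,v/\theta'\rangle .
$$
Consequently
$$
\hat{\mathcal I}(\theta+\hat h-Q_n-Z_n,v)=(\mathcal I-\hat{\mathcal I})(Z_n,v)+R_1v+R_2v, \tag{2.4}
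$$
where
$$
R_1v=\mathbb P\,\delta(\ell_\theta v-\bar\ell_\theta v-\ell v),\qquad R_2v=\mathbb P\,\delta\,\langle(\theta-Q_n)/\theta'-G,\ v/\theta'\rangle .
$$

Consider the first term. The form $\mathcal I_x$ on $H_n$ has norm at most $CK^p$. Its rank is at most $\dim\mathcal S_n\le CK$, because $h(\cdot,x)\in\mathcal S_n$. Its Hilbert–Schmidt norm is therefore at most $CK^{p+1/2}$. A variance calculation gives $\|\mathbb P\delta\mathcal I_X-\mathcal I\|_*=O_p(K^{p+1/2}n^{-1/2})$. Moreover,
$$
|(\mathcal I_{\theta,x}-\mathcal I_x)(h,v)|\le C|\Delta|_2\|h\|_x\|v\|_x .
$$
With (2.2) we obtain
$$
\|\hat{\mathcal I}-\mathcal I\|_*=O_p(K^2\epsilon_n)=o_p(1). \tag{2.5}
$$
The first term in (2.4) thus has norm $O_p\{K^{(3p+5)/2}(\log n)^{1/2}/n\}=o_p(n^{-1/2})$.

Next consider $R_1$. Suppose $y$ is at distance greater than $|\Delta|_0$ from $Q(a,x)$ and $Q(b,x)$. Then $S_\theta$ and $S$ fall in the same piece of $\Lambda$, and $|S_\theta-S|\le C|\Delta|_0$. Hence
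$$
|\ell_\theta v-\ell v|\le C(|\Delta|_2|v|_0+|\Delta|_1|v|_1+|\Delta|_0|v|_2)\le CK^{p/2+2}\epsilon_n\|v\| .
$$
The remaining values of $y$ have probability $O(\epsilon_n)$. For them we use (2.3), which also holds for $\ell_\theta$. The summands of $R_1$ are centered given $(X,\delta)$, since responses are missing at random. By (2.1),
$$
nE\|R_1\|_*^2\le C(K^{p+4}\epsilon_n^2+K^{p+1}\epsilon_n)\to0 .
$$

For $R_2$, write $G=\Delta\bar f$ with $\bar f=\int_0^1f(Q+t\Delta|x)\,dt$. Comparing both $\bar f$ and $1/\theta'$ with $1/Q'$ gives $|\bar f-1/\theta'|_i\le C|\Delta|_{i+1}$ for $i=0,1$. Therefore
$$
|(\theta-Q_n)/\theta'-G|_1\le C(K^2\epsilon_n^2+K^{1-\alpha})=o(n^{-1/2}).
$$
The Cauchy–Schwarz inequality and (2.5) yield $\|R_2\|_*=o_p(n^{-1/2})$.

By (2.2) and (2.5), $\hat{\mathcal I}$ has a uniformly bounded inverse with probability tending to one. The assertion now follows from (2.4). □

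## 3. Expansion of the density estimator

Our estimator of the response density is
$$
\hat q(y)=\frac1n\sum_{i=1}^n\frac1{\hat Q'\{S_{\hat Q}(y,X_i),X_i\}} .
$$
With $\phi_\theta(y,x)=\partial_y^{j+1}S_\theta(y,x)$ we have $\hat q^{(j)}(y)=\mathbb P_n\phi_{\hat Q}(y,X)$ and $q^{(j)}(y)=E\phi(y,X)$.

Let $H_0$ consist of those $h\in H$ that have $j+2$ continuous derivatives in $s$ and satisfy $|h|_{j+2}<\infty$. It contains $H_n$. For $h\in H_0$ define
$$
D_{\theta,y,x}h=-\partial_y^{j+1}\big[(h/\theta')\{S_\theta(y,x),x\}\big],\qquad D_yh=E\,D_{y,X}h .
$$
From now on $J$ denotes a compact subinterval of $\mathcal Y$.

**Lemma 3.** *For $y\in J$, $x\in\mathcal X$ and $h\in H_0$,*
$$
D_{y,x}h=\sum_{i=0}^{j+1}\beta_i(y,x)\,h^{(i)}\{S(y,x),x\},\qquad \beta_{j+1}(y,x)=-f(y|x)^{j+2}, \tag{3.1}
$$
*where $\beta_i$ and $\partial_y\beta_i$ are bounded. If $\Delta\in H_0$ and $|\Delta|_{j+2}$ is sufficiently small, then*
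$$
|D_{Q+\Delta,y,x}h-D_{y,x}h|\le C\sum_{i=0}^{j+2}|\Delta|_{j+2-i}|h|_i, \tag{3.2}
$$
$$
|\phi_{Q+\Delta}(y,x)-\phi(y,x)-D_{y,x}\Delta|\le C\sum_{i=0}^{j+2}|\Delta|_{j+2-i}|\Delta|_i . \tag{3.3}
$$

Define $h_{n,y}\in H_n$ by $\mathcal I(h_{n,y},v)=D_yv$ for all $v\in H_n$, and put
$$
\tau_n^2(y)=\mathcal I(h_{n,y},h_{n,y}),\qquad \psi_{n,y}=\phi(y,X)-q^{(j)}(y)+\delta\,\ell h_{n,y}.
$$

**Theorem 2.** *Under Conditions G, Q and K,*
$$
\sup_{y\in J}\frac{|\hat q^{(j)}(y)-q^{(j)}(y)-\mathbb P_n\psi_{n,y}|}{1+\tau_n(y)}=o_p(n^{-1/2}).
$$

*Proof.* Theorem 1 and Lemma 1 give
$$
|\hat Q-Q|_0=O_p(K^{p+1/2}n^{-1/2}),\qquad |\hat Q-Q|_i=O_p(K^{p+i}n^{-1/2}),\quad 1\le i\le j+2. \tag{3.4}
$$
These rates tend to zero. For $\Delta=\hat Q-Q$ the bound in (3.3) is $O_p(K^{2p+j+5/2}/n)$. Also $|D_{y,x}(Q_n-Q)|\le CK^{j+1-\alpha}$. By (2.1), uniformly on $J$,
$$
\hat q^{(j)}(y)=\mathbb P_n\phi(y,X)+D_y(\hat Q-Q_n)+R_y(\hat Q-Q_n)+o_p(n^{-1/2}),
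$$
where $R_y=\mathbb P_nD_{y,X}-D_y$.

By (3.1) and Lemma 1, both $\|D_{y,x}\|_*$ and $\|\partial_yD_{y,x}\|_*$ are at most $CK^{p/2+j+3/2}$. For any fixed $y_0\in J$ it follows that
$$
E\sup_{y\in J}\|R_y\|_*\le E\|R_{y_0}\|_*+\int_JE\|\partial_yR_y\|_*\,dy\le CK^{p/2+j+3/2}n^{-1/2}. \tag{3.5}
$$
Hence $\sup_J|R_y(\hat Q-Q_n)|=O_p(K^{p+j+2}/n)=o_p(n^{-1/2})$.

Finally, $\|D_y\|_*\le C\tau_n(y)$ and $D_yZ_n=\mathcal I(h_{n,y},Z_n)=\mathbb P_n\delta\,\ell h_{n,y}$. Theorem 1 completes the proof. □

The expansion gives confidence intervals that are valid whether or not the rate is parametric. Put $\hat D_y=\mathbb P_nD_{\hat Q,y,X}$ and, with either version of $\hat{\mathcal I}$,
$$
\hat\sigma^2(y)=\mathbb P_n\{\phi_{\hat Q}(y,X)-\hat q^{(j)}(y)\}^2+\sup\{(\hat D_yv)^2:\ v\in H_n,\ \hat{\mathcal I}(v,v)\le1\}.
$$

**Corollary 1.** *Under Conditions G, Q and K, the statistic $n^{1/2}\{\hat q^{(j)}(y)-q^{(j)}(y)\}/\hat\sigma(y)$ is asymptotically standard normal for every $y\in\mathcal Y$.*

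*Proof.* By (3.1), $D_yh<0$ for $h=\exp(\lambda s)$ with $\lambda$ large. Approximating this $h$ by Lemma 1 shows that $\liminf\tau_n(y)>0$. Let $\sigma_n^2=E\psi_{n,y}^2=\operatorname{Var}\phi(y,X)+\tau_n^2(y)$. By (2.3), $|\psi_{n,y}|/\sigma_n\le CK^{(p+1)/2}=o(n^{1/2})$, so Lindeberg's condition holds.

From (3.2), (3.4), (3.5) and Lemma 1 we get $\|\hat D_y-D_y\|_*=O_p(K^{3p/2+j+2}n^{-1/2})=o_p(1)$. Also $\phi_{\hat Q}-\phi=o_p(1)$ uniformly, by Lemma 3. With (2.5) this gives $\hat\sigma(y)/\sigma_n\to1$ in probability. Now apply Theorem 2. □

## 4. Efficiency and main result

We first describe the submodels. Let $u(X)$ be bounded with mean zero, and let $h\in H_0$. For small $t$, replace $g$ by $g(1+tu)$, replace $Q$ by $Q+th$ on $[a,b]$, and keep $\pi$. Below $(Q+th)(a,x)$ and above $(Q+th)(b,x)$, use the original conditional distribution, rescaled to have masses $a$ and $1-b$. These distributions satisfy (1.1).

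Their likelihood ratios with respect to the true distribution are $1+O(t)$ uniformly. The derivative at $t=0$ of the conditional likelihood ratio equals $-(h/Q')(a,x)/a$ in the lower tail, $-(h/Q')'\{S(y,x),x\}$ in the middle, and $(h/Q')(b,x)/(1-b)$ in the upper tail. By dominated convergence, the submodel is differentiable in quadratic mean with score
$$
u(X)+\delta\,\ell h .
$$
By Lemma 3, the derivative of $q^{(j)}(y)$ along it is $E\{u(X)\phi(y,X)\}+D_yh$. Efficiency refers to the convolution theorem for this tangent space. Perturbing $\pi$ would add only orthogonal scores that leave $q$ unchanged.

The decisive quantity is
$$
\tau(y)=\sup\{D_yh:\ h\in H_0,\ \mathcal I(h,h)\le1\}\in(0,\infty].
$$
We need two facts about it.

First, by (3.1), on functions $h(s,x)=z(x)$ the functional $D_y$ is bounded, and it is Lipschitz in $y\in J$ in the dual norm. Thus only its behavior on $H^\circ=\{h\in H:h(a,\cdot)=0\}$ matters.

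Second, let $\mathcal P\subset H^\circ$ be the countable set of rational linear combinations of monomials in $s-a$ and $x$ that contain $s-a$ and at most $m$ coordinates of $x$. Write $h\in H_0\cap H^\circ$ by Taylor's formula at $s=a$ with integral remainder. Approximate $h'(a,\cdot),\dots,h^{(j+1)}(a,\cdot)$ and $h^{(j+2)}$ in $L_2$ by polynomials that lie in $V_m$ for each $s$. This gives $h_k\in\mathcal P$ with $\int\sup_s|h_k^{(i)}-h^{(i)}|^2dx\to0$ for $i\le j+1$. Hence $h_k\to h$ in $H$ and $D_yh_k\to D_yh$. It follows that
$$
\tau(y)\le C+C\sup\{|D_yh|/\|h\|:\ 0\ne h\in\mathcal P\},\qquad y\in J. \tag{4.1}
$$

The polynomials in $H$ are dense in $H$. So if $\tau(y)<\infty$, there is a unique $h_y\in H$ with $\mathcal I(h_y,h)=D_yh$ for all $h\in H_0$. The canonical gradient of $q^{(j)}(y)$ is then
$$
\psi_y=\phi(y,X)-q^{(j)}(y)+\delta\,\ell h_y .
$$

**Theorem 3.** *Assume Conditions G, Q and K, and let $y\in\mathcal Y$.*

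*(a) If $\tau(y)<\infty$, then $\hat q^{(j)}(y)=q^{(j)}(y)+\mathbb P_n\psi_y+o_p(n^{-1/2})$. The estimator is efficient, with asymptotic variance $\operatorname{Var}\phi(y,X)+\tau^2(y)$.*

*(b) If $\tau(y)=\infty$, then for every $M>0$ there is an infinitely differentiable $h\in H$, vanishing near $s=a$ and $s=b$, with the following property. Let $P_{n,t}$ and $q_{n,t}$ be the law of the sample and the response density under $Q+tn^{-1/2}h$. For all large $n$, every estimator $T_n$ satisfies*
$$
\max_{t=0,1}P_{n,t}\big\{n^{1/2}|T_n-q_{n,t}^{(j)}(y)|>M\big\}\ge1/3 .
$$

In case (b) we say that $q^{(j)}(y)$ is *not $n^{1/2}$-estimable*. Knowing $g$ and $\pi$ does not help there.

*Proof.* (a) The function $h_{n,y}$ is the $\mathcal I$-orthogonal projection of $h_y$ onto $H_n$. By Lemma 1 and the density of polynomials, $h_{n,y}\to h_y$. Thus $\tau_n(y)\le\tau(y)$ and $E(\psi_{n,y}-\psi_y)^2\to0$, and Theorem 2 gives the expansion. An asymptotically linear estimator whose influence function is the canonical gradient is regular and efficient (van der Vaart, 1998, Lemma 25.23).

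(b) Let $\chi$ be smooth, compactly supported in $(a,b)$, and equal to one near the range of $S(y,\cdot)$. For $h\in\mathcal P$ we have $\chi h\in H$, $\|\chi h\|\le C\|h\|$ and $D_y(\chi h)=D_yh$. By (4.1) and rescaling, there is an $h$ of the required form with $\mathcal I(h,h)\le1/4$ and $D_yh>2M$.

For large $n$ the two values of the functional differ by more than $2Mn^{-1/2}$. The squared Hellinger distance for one observation is $\{\mathcal I(h,h)+o(1)\}/(4n)$. The total variation distance between $P_{n,0}$ and $P_{n,1}$ is therefore eventually at most $1/3$. So the two error probabilities sum to at least $2/3$. □

It remains to decide which case occurs. For $c\in\mathbb R^d$ put
$$
Q_c(s,x)=Q(s,x)+c^\top x .
$$
This is the conditional quantile function of $Y+c^\top X$. It satisfies Condition Q because $p\ge1$. We write $\mathcal Y_c$, $\tau_c$ and $q_c$ for the corresponding objects.

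**Lemma 4.** *If $d-m\ge2j+2$, then for Lebesgue-almost every $c$ we have $\int_J\tau_c^2(y)\,dy<\infty$ for all compact intervals $J\subset\mathcal Y_c$. If $d-m\ge2j+3$, then for almost every $c$ the function $\tau_c$ is bounded on each such $J$, and the representers under $Q_c$ satisfy*
$$
\|h_y-h_{y'}\|\le C|y-y'|^{1/4},\qquad y,y'\in J. \tag{4.2}
$$

We say that $Q$ *has a peak* if, for each $s\in[a,b]$, the maximum of $Q(s,\cdot)$ over $\mathcal X$ is not attained on the boundary. By compactness, this property survives uniformly small continuous perturbations.

**Lemma 5.** *Suppose that $d-m\le2j+1$ and $Q$ has a peak, or that $m=d$. Then $\tau(y)=\infty$ for every $y\in\mathcal Y$.*

We can now state the main result.

**Theorem 4.** *Assume Conditions G, Q and K, and let the data be generated under $Q_c$. Let $J$ denote any compact subinterval of $\mathcal Y_c$.*

*(a) Let $d-m\ge2j+2$. For almost every $c$, the estimator $\hat q^{(j)}(y)$ is $n^{1/2}$-consistent, asymptotically normal and efficient at almost every $y\in\mathcal Y_c$, and*
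$$
\int_J\{\hat q^{(j)}(y)-q_c^{(j)}(y)\}^2dy=O_p(n^{-1}).
$$

*(b) Let $d-m\ge2j+3$. For almost every $c$, the estimator is efficient at every $y\in\mathcal Y_c$, and $n^{1/2}(\hat q^{(j)}-q_c^{(j)})$ converges in distribution in $C(J)$ to a centered Gaussian process with covariance $E(\psi_y\psi_{y'})$.*

*(c) Let $d-m\le2j+1$, and suppose that $Q$ has a peak. For all $c$ in a neighborhood of zero, $q_c^{(j)}(y)$ is not $n^{1/2}$-estimable at any $y\in\mathcal Y_c$. If $m=d$, this holds for all $c$, with or without a peak.*

*Proof.* The pointwise statements follow from Theorem 3 and Lemmas 4 and 5. The integrated bound follows from Theorem 2, since $\tau_n\le\tau_c$ and $nE(\mathbb P_n\psi_{n,y})^2\le C+\tau_c^2(y)$.

For the functional limit, Theorem 2 lets us replace the process by $W_n(y)=n^{1/2}\mathbb P_n\psi_{n,y}$. Its finite-dimensional distributions converge, by the proof of Theorem 3(a). Projections are contractions, so (4.2) also holds for $h_{n,y}$, uniformly in $n$.

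Hence $\psi_{n,y}-\psi_{n,y'}$ has standard deviation at most $C|y-y'|^{1/4}$. By (2.3) it is bounded by $CK^{(p+1)/2}|y-y'|^{1/4}$. Rosenthal's inequality gives
$$
E|W_n(y)-W_n(y')|^8\le C(1+K^{3(p+1)}n^{-3})|y-y'|^2\le C|y-y'|^2 .
$$
Tightness follows from Kolmogorov's criterion. □

## 5. Examples and discussion

Part (c) of Theorem 4 applies in every model with $d-m\le2j+1$. Take $Y=-|X-x_0|^2+\varepsilon$, with $x_0$ an interior point and $\varepsilon$ an independent normal error. Its quantile function has a peak and satisfies (1.1) for all $p$ and $m$. The interval $\mathcal Y$ is nonempty when $[a,b]$ is wide enough. The threshold in part (a) therefore cannot be lowered.

For the density itself we can also describe the exceptional cases exactly.

**Corollary 2.** *Assume Conditions G, Q and K with $j=0$, and let $y\in\mathcal Y$. Then $\tau(y)<\infty$ if and only if $(F(y|X),X_A)$ has a square-integrable Lebesgue density for every $A$ with $|A|=m$. In particular, if $m+1$ of the derivatives $\partial Q/\partial x_i$ have no zero on $[a,b]\times\mathcal X$, then $\hat q(y)$ is $n^{1/2}$-consistent and efficient at every $y\in\mathcal Y$.*

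*Proof.* By (3.1), $D_yh$ differs from $-E[f(y|X)^2h'\{S(y,X),X\}]$ by at most $C\|h\|$. The weight $f(y|X)^2$ is bounded and bounded away from zero.

For $h\in\mathcal P$, group the Hoeffding components to write $h'$ as an orthogonal sum of polynomials in $(s,x_A)$ with $|A|=m$. Sufficiency then follows from the Cauchy–Schwarz inequality and (4.1).

For necessity, let $h\in H^\circ$ with $h'$ an arbitrary polynomial in $(s,x_A)$. The weighted law of $(S(y,X),X_A)$ then defines an $L_2$-bounded functional on polynomials. By the theorems of Riesz and Weierstrass it has a square-integrable density. So does the unweighted law.

For the last claim, each $A$ omits one of the given coordinates, say $i$. The derivative $\partial S/\partial x_i=-(\partial Q/\partial x_i)/Q'$ is bounded away from zero. A change of variables in $x_i$ shows that the required density is bounded. □

For $m=0$ and independent errors, the criterion says that $r(X)$ has a square-integrable density. In our setting this is the second moment condition of Müller (2012). At the other extreme, if all covariate effects have nonvanishing derivatives, one may take $m=d-1$. The absence of the single highest-order interaction then gives the parametric rate. The corollary also shows that exceptional trends in Theorem 4 cannot be avoided: if $Y$ is independent of $X$, then $F(y|X)$ is constant.

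The case $j=1$ gives the parametric rate for a mode.

**Corollary 3.** *Assume Conditions G, Q and K with $j=1$, and let $d-m\ge5$. For almost every $c$ the following holds under $Q_c$. Suppose that $q_c$ has a unique maximizer $y_0$ on a compact interval $J\subset\mathcal Y_c$, that $y_0$ is interior, and that $q_c''(y_0)<0$. Then a maximizer $\hat y$ of $\hat q$ on $J$ satisfies*
$$
\hat y=y_0-\mathbb P_n\psi_{y_0}/q_c''(y_0)+o_p(n^{-1/2}).
$$

*Proof.* By (3.4) and the uniform law of large numbers, $\hat q$ is uniformly consistent on $J$. Hence $\hat y\to y_0$ in probability, and $\hat q'(\hat y)=0$ with probability tending to one. Theorem 4(b) gives
$$
0=q_c'(\hat y)+(\hat q'-q_c')(y_0)+o_p(n^{-1/2}).
$$
Now use $q_c'(\hat y)=\{q_c''(y_0)+o_p(1)\}(\hat y-y_0)$ and Theorem 3(a). □

Consider additive quantile regression, and read each of the following statements for almost every linear trend. If $Q$ has six derivatives, three covariates give the rate $n^{1/2}$ for the density in $L_2(J)$, and four give it uniformly on $J$. If $Q$ has eight derivatives, five covariates give that rate for $q'$ in $L_2(J)$, and six give it for a nondegenerate mode.

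The results have some limitations. We do not claim that the smoothness in Condition Q is minimal, and it exceeds what the convolution estimators need under independence. We work on compact subsets of $\mathcal Y$, whereas Müller (2012) obtains uniformity on the whole line. If (1.1) is known to hold at all levels, our statements about rates remain true, since the alternatives in Theorem 3(b) stay in that smaller model. Its variance bound may, however, be smaller. Finally, we leave open whether the functional limit theorem holds for almost every trend when $d-m=2j+2$.

## 6. Proofs

### Proof of Lemma 1

The Hoeffding components $z_A$ of $z\in V_{p,n}$ are piecewise polynomials on cubes of side $1/K$ in dimension $|A|\le p$. Scaling and the equivalence of norms on polynomials of fixed degree give $\|z_A\|_\infty\le CK^{p/2}\|z_A\|_2$. Since $\|z_A\|_2\le\|z\|_2$, the first bound follows.

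Applying it to $h(a,\cdot)$ and $h'(s,\cdot)$ gives the second bound. The same scaling argument in $s$, applied to $h'(\cdot,x)$ and $h(\cdot,x)$, gives the other two.

For the approximation we use a spline quasi-interpolant $\Pi_1$ with values in $\mathcal S_n$ (Schumaker, 2007, Chapter 6). It is linear, preserves constants, and is bounded in the supremum norm uniformly in $K$. It approximates the $i$-th derivative of $w\in C^\alpha[a,b]$ with error at most $CK^{i-\alpha}\|w^{(\alpha)}\|_\infty$.

Let $\Pi_2$ be the orthogonal projection in $x$ onto $V_{d,n}$. It is a tensor product of one-dimensional projections that preserve constants, so it maps $V_k$ into $V_{k,n}$. Taylor's formula on each cube gives $|\Pi_2h-h|_0=O(K^{-\alpha})$.

Then $h_n=\Pi_1\Pi_2h$ belongs to $H_n$, and
$$
h_n-h=\Pi_1(\Pi_2h-h)+(\Pi_1h-h).
$$
The first term is a spline in $s$ of size $O(K^{-\alpha})$, so its $i$-th derivative is $O(K^{i-\alpha})$. The second term has the same order. □

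### Proof of Lemma 2

Fix a grid level $s$ and put $z_0=Q_n(s,\cdot)$. Let $t_n=MK^{p/2}(\log n/n)^{1/2}$, with $M$ to be chosen, and define
$$
L(z)=\delta[\rho_s\{Y-z(X)\}-\rho_s\{Y-z_0(X)\}].
$$
On the ball $\|z-z_0\|_2\le t_n$ in $V_{p,n}$ we have $|L(z)|\le\|z-z_0\|_\infty\le CK^{p/2}t_n\to0$.

The function $t\mapsto E[\rho_s(Y-t)-\rho_s\{Y-Q(s,x)\}|X=x]$ has derivative $F(t|x)-s$ near $Q(s,x)$. There it lies between two positive multiples of $\{t-Q(s,x)\}^2$. Since $\|z_0-Q(s,\cdot)\|_\infty=o(t_n)$, Condition G gives, for large $n$,
$$
EL(z)\ge C^{-1}t_n^2\qquad\text{whenever }\|z-z_0\|_2=t_n .
$$

Let $W$ be the supremum over the ball of the absolute difference between the sample mean of $L(z)$ and its expectation. The loss $\rho_s$ is 1-Lipschitz. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), $EW$ is at most a constant times the Rademacher average of the functions $z-z_0$. By Lemma 1 and the Cauchy–Schwarz inequality, this gives $EW\le Ct_nK^{p/2}n^{-1/2}$.

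The bounded differences inequality then shows that, with probability at least $1-1/n$,
$$
W\le Ct_nK^{p/2}(\log n/n)^{1/2}=Ct_n^2/M .
$$
The constants do not depend on $M$ or $s$. For large $M$ the sample mean of $L$ is therefore positive on the boundary of the ball. It is convex and vanishes at $z_0$, so all its minimizers lie in the ball.

A union bound over the $O(K)$ levels gives $\max_k\|\hat z_k-Q_n(s_k,\cdot)\|_\infty\le C\epsilon_n$ with probability tending to one. By the definition of $\tilde Q$, the difference $\tilde Q-Q_n$ is then at most $2C\epsilon_n$ on the grid. Each knot interval contains $\alpha+1$ equally spaced grid points, so $|\tilde Q-Q_n|_0\le C\epsilon_n$. Lemma 1 completes the proof. □

### Proof of Lemma 3

Let $\theta=Q+\Delta$. For $y\in J$ and small $|\Delta|_{j+2}$, the level $S_\theta(y,x)$ stays in a compact subset of $(a,b)$, and $|S_\theta-S|\le C|\Delta|_0$. Since $\partial_yS_\theta=1/\theta'(S_\theta,x)$,
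$$
D_{\theta,y,x}h=-\Big[\Big(\frac1{\theta'}\,\partial_s\Big)^{j+1}\frac h{\theta'}\Big](S_\theta,x).
$$
By induction, the coefficient of $h^{(i)}$ in the bracket is a polynomial in $1/\theta'$ and the derivatives of $\theta$ of order at most $j+2-i$. For $i=j+1$ it equals $(\theta')^{-j-2}$. This proves (3.1), because $\alpha\ge j+3$.

Replacing $\theta$ by $Q$ in the coefficient of $h^{(i)}$ changes it by at most $C|\Delta|_{j+2-i}$. Moving the argument from $S_\theta$ to $S$ afterwards changes the whole expression by at most $C|\Delta|_0|h|_{j+2}$. This proves (3.2).

By the implicit function theorem, $S_{Q+t\Delta}(y,x)$ has $j+2$ continuous derivatives in $(t,y)$. Its derivative in $t$ is $-\Delta/(Q+t\Delta)'$, evaluated at $S_{Q+t\Delta}$. Hence $\partial_t\phi_{Q+t\Delta}=D_{Q+t\Delta,y,x}\Delta$. Integrating over $t\in[0,1]$ and using (3.2) gives (3.3). □

### Proof of Lemma 4

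Put $k=d-m$. For $h\in H^\circ$ write
$$
g\,(h/Q')'=\omega_0h+\omega_1h',\qquad \omega_0=-gQ''/(Q')^2,\quad \omega_1=g/Q' .
$$
The weights $\omega_0$ and $\omega_1$ are bounded. They do not change when $Q$ is replaced by $Q_c$.

Let $\mu_h$ be the image of the signed measure $(\omega_0h+\omega_1h')\,ds\,dx$ under the map $Q_c:[a,b]\times\mathcal X\to\mathbb R$. For $h\in\mathcal P$, substitute $y=Q_c(s,x)$ at fixed $x$. This shows that on $\mathcal Y_c$ the measure $\mu_h$ has density
$$
\partial_yE[(h/Q')\{S_{Q_c}(y,X),X\}].
$$
Its $j$-th derivative is $-D_yh$, computed under $Q_c$. The Fourier transform of $\mu_h$ is
$$
\Phi_c(\xi)h=\iint\exp\{\mathrm i\xi Q_c(s,x)\}\,(\omega_0h+\omega_1h')\,ds\,dx .
$$
We bound the norm of $\Phi_c(\xi)$ as a complex-valued linear functional on $H^\circ$.

Both $h(s,\cdot)$ and $h'(s,\cdot)$ lie in $V_m$. Grouping Hoeffding components, we write each of $h$ and $h'$ as an orthogonal sum of functions of $(s,x_A)$ with $|A|=m$. Let $B$ be the complement of $A$, so that $|B|=k$. Define
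$$
U_{A,i}(c,\xi;s,x_A)=\int\exp\{\mathrm i\xi Q_c(s,x)\}\,\omega_i(s,x)\,dx_B,\qquad i=0,1 .
$$
The Cauchy–Schwarz inequality gives
$$
\|\Phi_c(\xi)\|^2\le C\sum_{|A|=m}\sum_{i=0}^1\iint|U_{A,i}|^2\,ds\,dx_A .
$$

Up to a factor of modulus one, $U_{A,i}$ is the Fourier transform of $x_B\mapsto\exp(\mathrm i\xi Q)\,\omega_i$, extended by zero and evaluated at $\xi c_B$. For $\xi\ne0$, Plancherel's theorem therefore yields
$$
\int_{\mathbb R^k}|U_{A,i}|^2\,dc_B=(2\pi/|\xi|)^k\int\omega_i^2\,dx_B .
$$
The functions $U_{A,i}$ are also bounded. For each $R$ there is thus a constant $C_R$ with
$$
\int_{|c|\le R}\|\Phi_c(\xi)\|^2\,dc\le C_R(1+|\xi|)^{-k}.
$$
By Tonelli's theorem, for almost every $c$,
$$
\int(1+|\xi|)^{2\lambda}\|\Phi_c(\xi)\|^2\,d\xi<\infty\qquad\text{for all }\lambda<(k-1)/2. \tag{6.1}
$$
Fix such a $c$.

Suppose $k\ge2j+2$. Then (6.1) holds with $\lambda=j$. By Plancherel's theorem for Hilbert space valued functions, $(-\mathrm i\xi)^j\Phi_c(\xi)$ has an inverse Fourier transform $\Gamma$ with $\int\|\Gamma(y)\|^2dy<\infty$. For each $h\in\mathcal P$, the function $y\mapsto\Gamma(y)h$ is the $j$-th distributional derivative of $\mu_h$. Since $\mathcal P$ is countable, almost every $y\in\mathcal Y_c$ satisfies
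$$
D_yh=-\Gamma(y)h\qquad\text{for all }h\in\mathcal P. \tag{6.2}
$$
By (4.1), $\tau_c(y)\le C\{1+\|\Gamma(y)\|\}$ almost everywhere on $J$. This proves the first assertion.

Suppose $k\ge2j+3$. Then (6.1) holds with $\lambda=j+9/10$, and the Cauchy–Schwarz inequality gives
$$
\int(1+|\xi|)^{j+1/4}\|\Phi_c(\xi)\|\,d\xi<\infty .
$$
So $\Gamma$ has a bounded version that is Hölder continuous of order $1/4$. Both sides of (6.2) are now continuous in $y$, and the identity holds on all of $\mathcal Y_c$. The two facts preceding (4.1), together with (2.2), give the boundedness of $\tau_c$ and (4.2). □

### Proof of Lemma 5

Fix $y\in\mathcal Y$ and write $S(x)=S(y,x)$. Let $k=d-m$ and $A=\{1,\dots,m\}$, with complement $B$. The function $s_0(x_A)=\min_{x_B}S(x_A,x_B)$ is continuous with values in $(a,b)$. We first show that
$$
P\{S(X)-s_0(X_A)\le t\}\ge C^{-1}t^{k/2},\qquad 0<t\le1. \tag{6.3}
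$$

This is trivial if $k=0$. Otherwise $Q$ has a peak. Let $x^*$ minimize $S$ over $\mathcal X$. Then $Q\{S(x^*),x\}\le y$ for all $x$, with equality exactly at the minimizers of $S$. Hence $S$ does not attain its minimum on the boundary.

By continuity, for all $x_A$ near $x_A^*$ the minimizers of $S(x_A,\cdot)$ stay at a fixed positive distance from the boundary. The gradient in $x_B$ vanishes at these minimizers, and the second derivatives are bounded. So $S-s_0\le t$ on a ball in $x_B$ of radius $C^{-1}t^{1/2}$. Condition G now gives (6.3).

Choose a smooth function $\varphi$ with $\varphi(u)=0$ for $u\le-1$ and $\varphi(u)=\exp(-u)$ for $u\ge-1/2$. For small $t>0$ the function
$$
v_t(s,x)=t^{1/2}\varphi\big[\{s-s_0(x_A)\}/t\big]
$$
belongs to $H_0\cap H^\circ$. Since $S\ge s_0$, we have
$$
v_t^{(i)}(S,x)=(-1)^it^{1/2-i}\exp\{-(S-s_0)/t\}.
$$
For small $t$ the term $i=j+1$ therefore dominates the sum in (3.1), uniformly in $x$. With (6.3) and $k\le2j+1$ we obtain
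$$
(-1)^jD_yv_t\ge C^{-1}t^{-j-1/2}E\exp\{-(S-s_0)/t\}\ge C^{-1}t^{(k-2j-1)/2}\ge C^{-1}.
$$

On the other hand, for $t\le t'$,
$$
\Big|\iint v_t'\,v_{t'}'\,ds\,dx\Big|\le\|v_t'\|_1\|v_{t'}'\|_\infty\le C(t/t')^{1/2}.
$$
Let $h$ be the sum of $v_t$ over $N$ consecutive small dyadic values of $t$. The last two displays give $|D_yh|\ge N/C$ and $\|h\|^2\le CN$. By (2.2), $\tau(y)\ge N^{1/2}/C$ for every $N$, so $\tau(y)=\infty$. □
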